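\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{framed}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\xo}{x_{opt}}
\newcommand{\xt}{\tilde{x}_{opt}}
\newcommand{\Lt}{\tilde{L}}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}[1][Proof]{\par\noindent{\em #1:}}{\hspace*{\fill}\mbox{$\diamond$}\par\medskip}

\begin{document}

\title{Condition Numbers, Statistical Leverage, and\\
the Number of Samples Needed to Solve a Laplacian System}
\author{Claude}
\date{Autonomous unpublished manuscript}
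\maketitle

\begin{abstract}
Drineas and Mahoney showed that a Laplacian system on $n$ vertices with a fixed right-hand side can be solved to relative squared energy error $\epsilon$, with probability $2/3$, by drawing $O(\frac{n}{\epsilon}\log\frac{n}{\epsilon})$ edges independently according to their leverage scores and applying the pseudoinverse of the sampled Laplacian. They asked whether the factor $n\log n$ can be reduced to $n$ for some classes of graphs. We prove two results about their algorithm. First, with exact scores, the number of draws that it needs on \emph{every} connected, regular, unweighted simple graph is $\Theta(n\log\kappa+n/\epsilon)$, where $\kappa$ is the condition number of the Laplacian, $n$ is above an absolute constant, and $\epsilon$ is below one. Among these graphs, and for fixed $\epsilon$, linearly many draws therefore suffice exactly for expanders, while the hypercube needs $\Theta(n\log\log n)$. The upper bound holds for all connected weighted graphs, and it applies at sample sizes where the sampled graph is disconnected. Second, this improvement can be lost with the one-sided estimates of the scores that the original analysis allows: for a suitable choice of such estimates, the algorithm needs $\Omega(n\log n)$ draws on the complete graph.
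\end{abstract}

\section{Introduction}
\label{sec:intro}

A simple way to solve a Laplacian system approximately is to sample a few edges of the graph and solve the sampled system exactly. Drineas and Mahoney~\cite{DM10} analyzed this method with sampling probabilities given by statistical leverage scores, which are the effective-resistance probabilities of Spielman and Srivastava~\cite{SS11}. For constant accuracy, their analysis requires order $n\log n$ samples. Among their open problems is whether order $n$ can be reached, at least for some classes of graphs.

At first sight, independent sampling cannot achieve this on any graph. Whatever the probabilities, $r$ independent draws leave at least $n(1-2/n)^r$ vertices isolated in expectation. With $O(n)$ draws, the sampled graph is thus typically disconnected, and it is not a spectral approximation of the input. However, the guarantee in~\cite{DM10} concerns one right-hand side at a time, and the algorithm uses a pseudoinverse. Both make sense for a disconnected sample.

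Our main result, proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, determines the number of draws that the algorithm needs on each large regular unweighted graph, up to absolute constant factors. The relevant logarithm turns out to be that of the condition number. Our second result, in Section~\ref{sec:onesided}, is an example in which overestimating some of the scores brings back the factor $\log n$.

\subsection{Laplacians and leverage scores}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and positive edge weights $w_e$. It is \emph{unweighted} if all weights equal one. Let $\be_u$ be the standard basis vector of vertex $u$, and put $B_e=\be_u-\be_v$ for an edge $e=uv$. The Laplacian is $L=\sum_ew_eB_eB_e^T$. We write $\lambda$ for its smallest nonzero eigenvalue, $\kappa=\lambda_{\max}(L)/\lambda$ for its condition number, $L^\dagger$ for its pseudoinverse, and $\Pi=LL^\dagger$ for the projection onto $\one^\perp$. Unmarked norms are Euclidean or spectral norms, and $\norm{x}_L=(x^TLx)^{1/2}$.%
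\footnote{In~\cite{DM10}, $\norm{x}_L$ denotes $x^TLx$. We state errors in squared form, so that $\epsilon$ has the same meaning in both papers.}

The leverage score of an edge is $\ell_e=w_eR_e$, where $R_e=B_e^TL^\dagger B_e$ is its effective resistance. We use Kirchhoff's theorem in the following form~\cite{LP16}: a spanning tree $T$, chosen with probability proportional to the product of its edge weights, contains $e$ with probability $\ell_e$. In particular, $\sum_e\ell_e=n-1$.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $\partial u=\partial\{u\}$. For a set of edges $F$, write $\ell(F)=\sum_{e\in F}\ell_e$, and similarly for other quantities indexed by edges.

\subsection{The problem and earlier work}

Given $b\in\mathbb{R}^n$, the goal is to approximate $\xo=L^\dagger b$. When $\xo\ne0$, we measure the error of a vector $f$ by
\[
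\err(f)=\norm{f-\xo}_L^2\big/\norm{\xo}_L^2 .
\]
Here is the algorithm of~\cite{DM10}, with the number of draws left as a parameter.

\begin{framed}
\noindent\textbf{Algorithm 1} (Drineas and Mahoney).

\smallskip
\noindent\textbf{Input:} a graph $G$, a vector $b$, positive probabilities $(p_e)_{e\in E}$, and an integer $r\ge1$.
\begin{enumerate}
\item Draw $r$ edges independently from the distribution $p$. Let $N_e$ be the number of draws of $e$, and let $q_e=rp_e$ be its mean.
\item Give each draw of $e$ the weight $c_e=w_e/q_e$, and form $\Lt=\sum_eN_ec_eB_eB_e^T$.
\item Return $\xt=\Lt^\dagger b$.
\end{enumerate}
\end{framed}

\noindent
We say that the algorithm uses \emph{exact scores} if $p_e=\ell_e/(n-1)$. The analysis in~\cite{DM10} needs only the one-sided condition
\begin{equation}\label{eq:onesided}
p_e\ge\beta\,\ell_e/(n-1)\qquad\mbox{for all }e\in E,
\end{equation}
for some $\beta\in(0,1]$.

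\begin{problem}
\textsc{[Sample size for a given graph]}
Determine $r(G,\epsilon)$, the least $r$ for which Algorithm~1 with exact scores has the following property: for every $b$ with $\xo\neq0$, $\err(\xt)\le\epsilon$ with probability at least $2/3$.
\end{problem}

The bound in~\cite{DM10} is $r(G,\epsilon)=O(\frac n\epsilon\log\frac n\epsilon)$. A standard argument from least-squares sampling~\cite{DMMS11}, which combines a constant-factor spectral approximation with a variance calculation, improves it to $O(n\log n+n/\epsilon)$. This is the best earlier bound that we know for Algorithm~1. In the other direction, coupon collecting shows that independent row sampling needs $\Omega(n\log n)$ draws on particular regression problems~\cite{DW18}. That argument leaves open what happens on any other input.

The logarithm can be avoided by changing the algorithm. Batson, Spielman, and Srivastava~\cite{BSS12} construct spectral sparsifiers of linear size by choosing edges adaptively, and Lee and Sun~\cite{LS17} do so in nearly linear time. The work closest to our upper bound is that of Cohen, Kyng, Pachocki, Peng, and Rao~\cite{CKPPR14}. They bound the first two inverse moments of a sampled matrix on a fixed vector, with no logarithmic oversampling. Their sample is added to a fixed connected subgraph, such as a low-stretch tree, and the scores are computed relative to that subgraph. Algorithm~1 has no such subgraph to protect it from small eigenvalues.

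Our tools for these eigenvalues come from percolation. Large, badly connected sets are known to be rare in percolation on nonamenable graphs, at high enough density~\cite{CP04}, and in the giant component of a random graph~\cite{BKW14}. Vir\'ag~\cite{Vir00} showed how to bound heat kernels in the presence of such sets. Bounds on the density of small eigenvalues, called Lifshitz tails, are known for subcritical random graphs~\cite{KKM06}. We need an estimate of this kind on an arbitrary weighted graph, for each fixed vector, and with only $O(\log\kappa)$ draws per vertex.

\subsection{The number of samples needed}

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest degrees of $G$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\epsilon_0,n_0>0$ such that, for every connected unweighted simple graph $G$ with $n\ge n_0$ vertices and every $\epsilon\in(0,\epsilon_0]$,
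\[
c\,n\left(\ln\frac{2d_{\min}}{\lambda}+\frac1\epsilon\right)
\;\le\;r(G,\epsilon)\;\le\;
C\,n\left(\ln\frac{2d_{\max}}{\lambda}+\frac1\epsilon\right).
\]
In particular, if $G$ is regular, then $r(G,\epsilon)=\Theta(n\log\kappa+n/\epsilon)$.
\end{theorem}

Fix $\epsilon\le\epsilon_0$. A family of regular unweighted graphs then admits $O(n)$ draws if and only if its condition numbers are bounded, that is, if and only if it is a family of expanders. This answers the question of~\cite{DM10} for their algorithm on regular graphs. A torus of fixed dimension needs $\Theta(n\log n)$ draws. The hypercube has $\kappa=\log_2n$, so it needs $\Theta(n\log\log n)$.

Each half of the theorem holds in a stronger form. The logarithmic lower bound applies to every deterministic way of solving from the sample that ignores vertex labels (Theorem~\ref{thm:gap}). The upper bound applies to weighted graphs and to two-sided estimates of the scores, and it holds in mean square (Theorem~\ref{thm:upper}). These are results about sample size. We do not claim a faster Laplacian solver.

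\section{Lower bounds for individual graphs}
\label{sec:lower}

In this section, we first prove the logarithmic lower bound and then the lower bound of order $n/\epsilon$. We end with the example on one-sided estimates.

We use the Efron--Stein inequality~\cite{BLM13} in the following form. Let $\xi$ be a function of the $r$ draws with values in a Euclidean space, and let $\xi_i$ be any function that does not depend on draw $i$. Then $\E\norm{\xi-\E\xi}^2\le\sum_i\E\norm{\xi-\xi_i}^2$.

\subsection{A lemma on the pseudoinverse}

In an unweighted graph with $\lambda\ll d_{\min}$, every diagonal entry of $L^\dagger$ is much smaller than $\norm{L^\dagger}=1/\lambda$. Estimates of this type are known from the study of return probabilities~\cite{LO18,OP19}. We include the short proof.

\begin{lemma}\label{lem:green}
If $G$ is unweighted, then $L^\dagger_{uu}\le10/\sqrt{d_{\min}\lambda}$ for every vertex $u$.
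\end{lemma}

\begin{Proof}
Write $d=d_{\min}$. We first show that every $f\perp\one$ satisfies
\begin{equation}\label{eq:nash}
d\,f_u^4\le96\,\norm{f}^2\norm{f}_L^2 .
\end{equation}
We may assume that $f_u=1$. Let $u=u_0,\dots,u_j$ be a shortest path from $u$ to the set $\{f\le1/2\}$. By Cauchy--Schwarz along this path, $\norm f_L^2\ge1/(4j)$.

Suppose that $j\ge2$. The closed neighborhoods of $u_0,u_3,u_6,\dots$, with indices at most $j-2$, are disjoint and lie in $\{f>1/2\}$. There are at least $j/6$ of them. Hence $\norm f^2\ge dj/24$, and~(\ref{eq:nash}) follows. Suppose that $j=1$. If at least half of the neighbors of $u$ have $f>1/2$, then $\norm f^2\ge d/8$. Otherwise, $\norm f_L^2\ge d/8$ and $\norm f^2\ge1$. Again~(\ref{eq:nash}) follows.

Now take $f=L^\dagger\be_u$, for which $f_u=\norm f_L^2=L^\dagger_{uu}$ and $\norm f^2\le L^\dagger_{uu}/\lambda$.
\end{Proof}

\subsection{Dependence on the spectral gap}

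Call a vertex \emph{isolated} if no draw touches it. For a given $b$, let
\[
Z=\{u\in V:\ u\mbox{ is isolated and }b_u=0\}.
\]
The output of Algorithm~1 vanishes on $Z$. More generally, exchanging two vertices of $Z$ changes neither the sample nor $b$. So the output of any deterministic rule that sees only the sample and $b$, and commutes with relabeling the vertices, is constant on $Z$. This includes ridge regularization and conjugate gradients stopped early. The next theorem shows that, with too few draws, such a rule does little better than returning zero.

\begin{theorem}\label{thm:gap}
For every $\eta\in(0,1/4)$ there is a $\chi_0$ such that the following holds. Let $G$ be a connected unweighted simple graph with $\chi:=d_{\min}/\lambda\ge\chi_0$. There is a vector $b$ such that, if
\[
r\le\left(\tfrac14-\eta\right)n\ln\chi
\]
edges are drawn with exact scores, then with probability at least $1-\chi^{-\eta/2}$ every vector $f$ that is constant on $Z$ has $\err(f)\ge1-\chi^{-\eta/2}$.
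\end{theorem}

We will choose $b$ so that $\xo$ varies slowly, and show that a vector pinned at the scattered vertices of $Z$ cannot follow it. This is the effect seen in the ``crushed ice'' problem~\cite{RT75}.

\medskip
\begin{Proof}
Throughout, $\chi$ is sufficiently large in terms of $\eta$. Let $g=\max_uL^\dagger_{uu}$. Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:g}
\lambda g\le10\chi^{-1/2}.
\end{equation}
Since $1/\lambda\le\tr\,L^\dagger\le ng$, we have $n\ge\sqrt\chi/10$, so $n$ is large as well.

We begin by locating vertices that are often isolated. Let $A=\{u:\ell(\partial u)\le2+\eta\}$, and let $\phi$ be a unit eigenvector of $L$ with eigenvalue $\lambda$. Root the random spanning tree $T$ at any vertex. For a vector $f$ and a vertex $u$ with parent $v$,
\[
f_u^2+f_v^2\le(2+\eta/4)f_u^2+(1+4/\eta)(f_u-f_v)^2 .
\]
Sum over the edges of $T$, take expectations, and use $\ell_e=R_e\le4g$. This gives
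\[
\sum_u\ell(\partial u)f_u^2\le(2+\eta/4)\norm f^2+4g(1+4/\eta)\norm f_L^2 .
\]
Let $f=\phi-\tau\one$ for any real $\tau$. Then $\norm f\ge1$ and $\norm f_L^2=\lambda$, so by~(\ref{eq:g}) the right-hand side is at most $(2+\eta/2)\norm f^2$. Therefore
\[
\sum_{u\in A}f_u^2\ge\frac{\eta/2}{2+\eta}\norm f^2\ge\frac\eta5 .
\]
In particular, $A$ is nonempty. Take $\tau$ to be the mean of $\phi$ on $A$, restrict $f$ to $A$, and normalize. We obtain a unit vector $a\perp\one$, supported on $A$, with $(a^T\phi)^2\ge\eta/5$.

Next, we choose $b$. Define a Euclidean norm by $\norm z_*^2=z^TL^\dagger z+g(\one^Tz)^2$, and note that $\norm{\be_u}_*^2\le2g$. Averaging over signs shows that there is a vector $\hat a$ with entries $\hat a_u=\pm a_u$ and $\norm{\hat a}_*^2\le2g$. Set
\[
b=a+\hat a,\qquad a'=a-\hat a .
\]
These two vectors have disjoint supports, and $\norm{a'}^2\le4$. By~(\ref{eq:g}),
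\begin{equation}\label{eq:signal}
\norm{\xo}_L=(b^TL^\dagger b)^{1/2}\ge\sqrt{\eta/(5\lambda)}-\sqrt{2g}\ge\sqrt{\eta/(10\lambda)} .
\end{equation}

We now approximate $a'$ by a vector supported on $Z$. Vertex $u$ is isolated with probability $\pi_u=(1-p(\partial u))^r$. For $u\in A$,
\[
m_u:=\frac{r\,p(\partial u)}{1-p(\partial u)}\le\frac{(2+\eta)r}{n-4}\le\frac{1-3\eta}{2}\ln\chi,
\qquad\mbox{and}\qquad\pi_u\ge e^{-m_u}.
\]
Let $\xi=\sum(a'_u/\pi_u)\be_u$, where the sum is over the isolated vertices of $A$. Then $\xi$ is supported on $Z$, and $\E\xi=a'$. Deleting one draw changes $\xi$ only at those of its two ends that no other draw touches. The Efron--Stein inequality thus gives
\begin{align}
\E\norm{\xi-a'}_*^2
&\le2r\sum_{u\in A}p(\partial u)(1-p(\partial u))^{r-1}\,\frac{2g\,(a'_u)^2}{\pi_u^2}\nonumber\\
&=4g\sum_{u\in A}\frac{m_u(a'_u)^2}{\pi_u}
\;\le\;8g\,\chi^{(1-3\eta)/2}\ln\chi .\label{eq:ES}
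\end{align}

Finally, let $f$ be constant on $Z$. Adding a multiple of $\one$ does not change $\err(f)$, so assume that $f\perp\one$. Let $f_Z$ be the value of $f$ on $Z$, or zero if $Z$ is empty. Then $|f_Z|\le\sqrt g\norm f_L$, and so $|(f-f_Z\one)^Tz|\le\sqrt2\norm z_*\norm f_L$ for every $z$. Since $a\perp\one$ and $\xi$ is supported on $Z$,
\[
f^TL\xo=f^Tb=f^T\hat a+(f-f_Z\one)^T(a-\xi).
\]
Writing $a-\xi=\hat a+(a'-\xi)$, we get $|f^TL\xo|\le Y\norm f_L$, where $Y=3\sqrt{2g}+2\norm{\xi-a'}_*$ does not depend on $f$. Hence
\[
\norm{f-\xo}_L^2\ge\norm f_L^2-2Y\norm f_L+\norm{\xo}_L^2\ge\norm{\xo}_L^2-Y^2 .
\]
By~(\ref{eq:g}), (\ref{eq:signal}), and~(\ref{eq:ES}),
\[
\E Y^2/\norm{\xo}_L^2\le10^4\eta^{-1}\chi^{-3\eta/2}\ln\chi\le\chi^{-\eta}.
\]
Markov's inequality completes the proof.
\end{Proof}

\subsection{Dependence on the accuracy}

Define the following symmetric operators on $\one^\perp$:
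\begin{equation}\label{eq:MD}
M=L^{\dagger/2}\Lt L^{\dagger/2},\qquad D=\Pi-M,\qquad\mathcal E=L^{1/2}\Lt^\dagger L^{1/2}-\Pi .
\end{equation}
With $y=L^{\dagger/2}b$, we have $\err(\xt)=\norm{\mathcal Ey}^2/\norm y^2$. Since $\mathcal E+\Pi$ and $M$ have the same rank,
\begin{equation}\label{eq:kernel}
\norm{\mathcal E}_F^2\ge\dim\ker M .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\alpha>0$. If $\norm{\mathcal E}_F^2\ge\alpha(n-1)$ with probability at least $0.8$, then there is a $b$ for which $\err(\xt)\ge\alpha/3000$ with probability at least $1/2$.
\end{lemma}

\begin{Proof}
Let $y$ be a standard Gaussian vector in $\one^\perp$, independent of the sample. Then $\norm y^2\le10(n-1)$ with probability at least $0.9$. For fixed $\mathcal E\ne0$, the variable $X=\norm{\mathcal Ey}^2/\norm{\mathcal E}_F^2$ is a convex combination of independent squared Gaussians, so $\E e^{-150X}\le301^{-1/2}$. Thus $\Prob(X\le1/300)\le\sqrt{e/301}<0.1$. The claimed error therefore occurs with probability at least $0.6$ over $y$ and the sample. Fix a suitable $y$ and take $b=L^{1/2}y$.
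\end{Proof}

\begin{theorem}\label{thm:eps}
There are absolute constants $c_1,n_0>0$ such that the following holds for Algorithm~1 with exact scores. For every connected weighted graph with $n\ge n_0$ vertices and every $r$, there is a $b$ for which $\err(\xt)\ge c_1\min\{1,n/r\}$ with probability at least $1/2$.
\end{theorem}

\begin{Proof}
Let $\nu=n-1$ and $s=r/\nu$. If $s<1/2$, then $\dim\ker M\ge\nu/2$, and we are done by~(\ref{eq:kernel}) and Lemma~\ref{lem:gauss}. Assume that $s\ge1/2$.

Let $\mu_1,\dots,\mu_\nu$ be the eigenvalues of $M$. Since $M(\mathcal E+\Pi)M=M$, a unit eigenvector $v$ with eigenvalue $\mu_i>0$ has $v^T\mathcal Ev=1/\mu_i-1$. Together with~(\ref{eq:kernel}) and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:frob}
2\norm{\mathcal E}_F^2\ge\sum_i\frac{(\mu_i-1)^2}{(\mu_i+1)^2}
\ge\frac{(\tr\,D^2)^2}{\sum_i(\mu_i-1)^2(\mu_i+1)^2}
\ge\frac{(\tr\,D^2)^2}{8\,\tr\,D^2+2\,\tr\,D^4}.
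\end{equation}
We have $M=s^{-1}\sum_{i=1}^rv_iv_i^T$ for independent unit vectors $v_i$ with $\E v_iv_i^T=\Pi/\nu$. Hence
\[
\tr\,D^2=s^{-2}\sum_{i,j}\left((v_i^Tv_j)^2-1/\nu\right).
\]
The terms with $i=j$ contribute $(\nu-1)/s$. The summands for distinct unordered pairs are uncorrelated, with mean zero and variance at most $1/\nu$. So $\tr\,D^2$ has variance at most $2\nu/s^2$. For large $n$, it is at least $\nu/(2s)$ with probability at least $0.9$.

Theorem~\ref{thm:words} of the Appendix gives $\E\,\tr\,D^4\le\nu(3s^{-2}+s^{-3})\le10\nu/s$. Thus the last denominator in~(\ref{eq:frob}) is at most $280\nu/s$ with probability at least $0.9$. It follows that $\norm{\mathcal E}_F^2\ge\nu/(2240s)$ with probability at least $0.8$, and Lemma~\ref{lem:gauss} applies.
\end{Proof}

\subsection{One-sided estimates of the scores}
\label{sec:onesided}

The complete graph has $\kappa=1$, so Theorem~\ref{thm:main} gives $r(K_n,\epsilon)=O(n/\epsilon)$. One might expect probabilities satisfying~(\ref{eq:onesided}) with $\beta=1/2$ to cost a factor of about two. In fact, they can cost a factor of $\log n$. An oversampled edge receives a very small weight, and a vertex attached only by that edge does far more damage than an isolated vertex.

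\begin{theorem}\label{thm:onesided}
There is an absolute constant $c_2>0$ such that, for all large even $n$, there are probabilities on the edges of $K_n$ that satisfy~(\ref{eq:onesided}) with $\beta=1/2$ and have the following property. For every $r\le\frac15n\ln n$, there is a $b$ for which $\err(\xt)\ge c_2$ with probability at least $1/2$. If also $r\ge n$, then $c_2$ can be replaced by $c_2n$.
\end{theorem}

\begin{Proof}
Fix a perfect matching. Give every edge probability $\frac1{n(n-1)}$, and add $\frac1n$ for each matching edge. Since $\ell_e=2/n$, condition~(\ref{eq:onesided}) holds with $\beta=1/2$. Also, $p(\partial u)=2/n$ for every $u$, and $\mathcal E=n\Lt^\dagger-\Pi$.

Suppose that $r\ge n$. Call $u$ \emph{fragile} if exactly one draw touches it and that draw is its matching edge $e$. This has probability $rp_e(1-2/n)^{r-1}\ge n^{-0.41}$. The number of fragile vertices thus has mean at least $n^{0.59}$, and by Efron--Stein its variance is at most $4r$. So a fragile vertex exists with probability $1-o(1)$. Its matching edge is a bridge of the sample, whence $B_e^T\Lt^\dagger B_e=1/c_e=rp_e\ge1$. Therefore $\|\Lt^\dagger\|\ge1/2$ and $\norm{\mathcal E}_F\ge n/2-1$. Apply Lemma~\ref{lem:gauss} with $\alpha=n/5$.

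If $r<n$, the number of isolated vertices has mean at least $n/8$ and variance at most $4r$. Thus $\dim\ker M\ge n/10$ with probability $1-o(1)$. Apply~(\ref{eq:kernel}) and Lemma~\ref{lem:gauss}.
\end{Proof}

\section{An upper bound in terms of the condition number}
\label{sec:upper}

In this section, we state the upper bound and derive it from a lemma on the small eigenvalues of $\Lt$. We then prove that lemma.

\subsection{Accuracy of the sampled solution}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds. Let $G$ be a connected weighted graph with condition number $\kappa$. Suppose that, for some $\beta\in(0,1]$ and $\rho\ge1$,
\[
\frac{\beta\ell_e}{n-1}\le p_e\le\rho\,\frac{\beta\ell_e}{n-1}\qquad\mbox{for all }e\in E .
\]
If $s:=\beta r/(n-1)\ge C_0\ln(2\rho\kappa)$, then for every $b$ the output of Algorithm~1 satisfies
\[
\E\norm{\xt-\xo}_L^2\le\frac2s\norm{\xo}_L^2 .
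\]
\end{theorem}

The example in Theorem~\ref{thm:onesided} has $\kappa=1$ and $\rho=n$, so the term $\ln\rho$ cannot be dropped.

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:upper}, with $C_0$ sufficiently large. Scale the weights so that $\lambda=1$, and put $\Lambda=2\rho\kappa\ge2$. Then $2/\kappa\le R_e\le2$, every weighted degree is at most $\kappa$, and $w(\partial S)\ge|S|/2$ whenever $|S|\le n/2$. Since $s\ell_e\le q_e\le\rho s\ell_e$, it follows that
\begin{equation}\label{eq:basic}
c_e\ge\frac1{\Lambda s},\qquad q(\partial u)\le\Lambda s,\qquad
\ell(\partial S)\ge\frac{|S|}{\Lambda}\quad\mbox{if }|S|\le n/2 .
\end{equation}

The main difficulty is that $\Lt$ may have tiny nonzero eigenvalues, which the pseudoinverse amplifies. The following lemma says that a fixed vector has very little weight on them.

\begin{lemma}\label{lem:tail}
Let $P_{(0,\theta]}$ be the spectral projection of $\Lt$ for the interval $(0,\theta]$. For every fixed $b$ and every $0<\theta\le(\Lambda s)^{-12}$,
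\[
\E\norm{P_{(0,\theta]}b}^2\le\theta^4\norm b^2 .
\]
\end{lemma}

\begin{Proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $b\perp\one$ and that $y=L^{\dagger/2}b$ is a unit vector. Then $\norm{\xo}_L=1$ and $\norm b\le\sqrt\kappa$. For a random vector $v$, write $\rms v=(\E\norm v^2)^{1/2}$. Set
\[
k=\lfloor s/50\rfloor,\qquad\delta=2^{-k/2}.
\]
Since $C_0$ is large, $\delta\le(\Lambda s)^{-12}$. Recall $M$ and $D$ from~(\ref{eq:MD}). Let $W$ be any product of $j$ copies of $D$, with $1\le j\le2k$, and of deterministic matrices of norm at most one. Theorem~\ref{thm:words} of the Appendix gives
\begin{equation}\label{eq:word}
\rms{Wy}\le(6j/s)^{j/2}\le2^{-j}.
\end{equation}

We compare $\xt$ with a truncated Neumann series. Let
\[
F=\Pi+D+\dots+D^{k-1},\qquad J=L^{\dagger/2}FL^{\dagger/2},\qquad z=Jb .
\]
Theorem~\ref{thm:words} also gives $\rms{Dy}\le s^{-1/2}$. With~(\ref{eq:word}), this yields
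\begin{equation}\label{eq:neumann}
\rms{L^{1/2}(z-\xo)}\le\sum_{j=1}^{k-1}\rms{D^jy}
\le\frac1{\sqrt s}+\sum_{j\ge2}\frac{6j}s\,2^{2-j}=\frac1{\sqrt s}+\frac{36}s .
\end{equation}
Since $MF=\Pi-D^k$, every $v\perp\one$ satisfies
\begin{equation}\label{eq:approxinv}
v=\Lt Jv+L^{1/2}D^kL^{\dagger/2}v .
\end{equation}
Let $P$ be the spectral projection of $\Lt$ for $[0,\delta]$. Applying~(\ref{eq:approxinv}) to $v=b$, we get
\begin{equation}\label{eq:three}
\xt-z=-Pz+\Lt^\dagger(I-P)L^{1/2}D^ky+\Lt^\dagger Pb .
\end{equation}

We bound the three terms in turn. For the first, apply~(\ref{eq:approxinv}) to $v=z$, expand $F$, and use~(\ref{eq:word}) and $\norm{L^\dagger}=1$:
\[
\rms{Pz}\le\delta\rms{L^{\dagger/2}FL^\dagger Fy}+\sqrt\kappa\rms{D^kL^\dagger Fy}
\le4\delta+2\sqrt\kappa\,\delta^2 .
\]
The second term has root mean square at most $\delta^{-1}\sqrt\kappa\,2^{-k}=\sqrt\kappa\,\delta$. For the third, split $(0,\delta]$ into dyadic intervals and apply Lemma~\ref{lem:tail}:
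\[
\E\|\Lt^\dagger Pb\|^2\le\kappa\sum_{i\ge0}\left(\frac{2^{i+1}}\delta\right)^2\left(\frac\delta{2^i}\right)^4\le9\kappa\delta^2 .
\]
Thus~(\ref{eq:three}) gives $\rms{L^{1/2}(\xt-z)}\le10\kappa\delta\le1/s$. Together with~(\ref{eq:neumann}), this bounds the root mean square error by $s^{-1/2}+37/s$, which is at most $\sqrt{2/s}$ for large $s$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:main}]
We have $d_{\max}\le\lambda_{\max}(L)\le2d_{\max}$. The upper bound follows from Theorem~\ref{thm:upper} and Markov's inequality, with $\beta=\rho=1$ and $s\ge\max\{C_0\ln(2\kappa),6/\epsilon\}$.

For the lower bound, take $\epsilon_0<\min\{c_1,1/2\}$. Theorem~\ref{thm:eps} gives $r(G,\epsilon)\ge c_1n/\epsilon$. If $\chi=d_{\min}/\lambda$ exceeds a large absolute constant, Theorem~\ref{thm:gap} with $\eta=1/8$ also gives $r(G,\epsilon)\ge\frac18n\ln\chi$. Otherwise the logarithmic term is bounded, and the first estimate suffices. Finally, a regular graph has $\chi\le\kappa\le2\chi$.
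\end{Proof}

\subsection{Small eigenvalues of the sampled Laplacian}

It remains to prove Lemma~\ref{lem:tail}. Let $N(S)$ be the number of draws with both ends in $S$, and recall that $N(\partial S)$ is the number with exactly one end in $S$. Fix a time $t>0$, and set
\[
\vartheta=\frac1{20\Lambda^2},\qquad K\ge\frac2\vartheta,\qquad\sigma=e^{-\vartheta K/2}.
\]
The values of $t$ and $K$ will be chosen at the end.

\begin{definition}
A set $S\subseteq V$ is a \emph{trap} if $|S|\le n/2$, the draws inside $S$ connect $S$, and
\[
N(S)>K\max\{1,N(\partial S)\}.
\]
\end{definition}

Consider the continuous-time random walk with generator $-\Lt$. While at an end of an edge $e$, it crosses each draw of $e$ at rate $c_e$. Given the sample, let $h_v$ be the probability that the walk started at $v$ visits a trap during $[0,t]$. We will show that traps are rare, that the walk seldom finds one, and that the weight of $b$ on small nonzero eigenvalues is controlled by the numbers $h_v$.

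In the first two steps we use the \emph{Poisson model}, in which the $N_e$ are independent Poisson variables with means $q_e$ and the weights $c_e$ are unchanged. We denote it by $\Prob_*$ and $\E_*$. Conditioning on $\sum_eN_e=r$ recovers the sample of Algorithm~1.

A direct count of connected sets would lose a constant factor per vertex, which is too much when $s$ is only of order $\log\Lambda$. We instead describe a set by the edges in which a random spanning tree crosses its boundary. This is a local version of Karger's method of counting cuts through tree packings~\cite{Kar00}.

\begin{lemma}\label{lem:traps}
For every vertex $u$, $\ \sum_{S\ni u}|S|\,\Prob_*(S\mbox{ is a trap})\le\sigma$.
\end{lemma}

\begin{Proof}
Fix $S$ with $|S|\le n/2$, and let $\mathcal C_S$ be the event that the draws inside $S$ connect it. Since $\vartheta K/2\ge1$,
\[
\one\{S\mbox{ is a trap}\}\le\sigma\,\one\{\mathcal C_S\}\,e^{\vartheta N(S)}\,e^{-N(\partial S)} .
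\]
The last factor is independent of the others, and its mean is $e^{-(1-1/e)q(\partial S)}\le e^{-0.6s\ell(\partial S)}$. Let $\Prob'$ denote the Poisson model with means $e^\vartheta q_e\le2q_e$. Then
\[
\E_*\left[\one\{\mathcal C_S\}e^{\vartheta N(S)}\right]
=e^{(e^\vartheta-1)\E_*N(S)}\,\Prob'(\mathcal C_S)\le e^{0.1s\ell(\partial S)}\,\Prob'(\mathcal C_S),
\]
because $\E_*N(S)\le\Lambda s|S|\le\Lambda^2s\,\ell(\partial S)$ by~(\ref{eq:basic}). So $S$ is a trap with probability at most $\sigma\,\Prob'(\mathcal C_S)\,e^{-s\ell(\partial S)/2}$.

Put $\zeta=e^{-s/4}$. We bound the two halves of the exponential separately, using~(\ref{eq:basic}) for one and Kirchhoff's theorem with Jensen's inequality for the other:
\[
|S|\,e^{-s\ell(\partial S)/4}\le\Lambda\,e^{-2|S|/\Lambda},\qquad
e^{-s\ell(\partial S)/4}\le\E_T\,\zeta^{|T\cap\partial S|}.
\]
It therefore suffices to prove that, for every spanning tree $T$,
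\begin{equation}\label{eq:treesum}
\sum_{S\ni u,\ S\ne V}\Prob'(\mathcal C_S)\,\omega(S)\le\frac1\Lambda,
\qquad\mbox{where }\ \omega(S)=e^{-2|S|/\Lambda}\,\zeta^{|T\cap\partial S|}.
\end{equation}
Since $C_0$ is large, we may use $4\Lambda^3s\zeta\le1$.

Call a nonempty proper subset of $V$ a \emph{piece} if it is connected in $T$. Delete each edge of $T$ independently with probability $\tau=1-e^{-1/\Lambda}\ge1/(2\Lambda)$. The component of $u$ equals a given piece $A\ni u$ with probability $e^{-(|A|-1)/\Lambda}\tau^{|T\cap\partial A|}$. These probabilities sum to at most one. As $|T\cap\partial A|\ge1$ and $\zeta\le\tau$, we obtain
\begin{equation}\label{eq:piece}
\sum_{\mathrm{pieces}\ A\ni u}\omega(A)\,e^{|A|/\Lambda}\le\zeta/\tau\le\alpha:=2\Lambda\zeta .
\end{equation}

Define a \emph{diagram rooted at $u$} recursively. It consists of a piece $A\ni u$, a possibly empty set of ordered pairs $(v,v')$ with $v\in A$ and $vv'\in E$, and a diagram rooted at $v'$ for each of these pairs. Its weight is the product of $\omega$ over all its pieces and of $2q_{vv'}$ over all its pairs. Let $\Omega_j(u)$ be the total weight of diagrams rooted at $u$ with at most $j$ levels, so that $\Omega_0=0$. If $\Omega_{j-1}\le\alpha$ at every vertex, then
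\[
\Omega_j(u)\le\sum_{A\ni u}\omega(A)\prod_{v\in A}\prod_{vv'\in E}(1+2q_{vv'}\alpha)
\le\sum_{A\ni u}\omega(A)\,e^{2\alpha\Lambda s|A|}\le\alpha,
\]
by~(\ref{eq:basic}), (\ref{eq:piece}), and $2\alpha\Lambda s\le1/\Lambda$. So the total weight of all diagrams rooted at $u$ is at most $\alpha\le1/\Lambda$.

For $S\ne V$, the components of the forest $T[S]$ are pieces, and $\omega(S)$ is the product of their weights. If $\mathcal C_S$ occurs, some set $F$ of drawn edges joins these pieces into a tree. A given $F$ is drawn with $\Prob'$-probability at most $\prod_{e\in F}2q_e$. Rooting the tree at the piece that contains $u$ turns $(S,F)$ into a diagram, and distinct pairs give distinct diagrams. This proves~(\ref{eq:treesum}).
\end{Proof}

The walk and the traps depend on the same sample, so the next bound does not follow from a plain union bound. It holds because removing draws from the boundary of a set makes the set harder to enter.

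\begin{lemma}\label{lem:walk}
For the sample of Algorithm~1 and every vertex $v$, $\ \E h_v\le10(1+\Lambda t)\sqrt{\Lambda s\sigma}$.
\end{lemma}

\begin{Proof}
Let $\mathcal R$ be the set of vertices that the walk from $v$ visits during $[0,t]$. We first work in the Poisson model.

The number $|\mathcal R|-1$ is at most the number of distinct draws crossed. By the Poisson identity $\E_*[N_e\varphi(N_e)]=q_e\E_*\varphi(N_e+1)$, the expected number of crossed draws of $e$ is $q_e$ times the probability that one extra draw of $e$, added to the sample, is crossed. Until that crossing, the walk can be coupled with the walk on the original sample. So this probability is at most $c_e\E_*t_e$, where $t_e$ is the time that the original walk spends at the ends of $e$. Since $q_ec_e=w_e$ and weighted degrees are at most $\Lambda$,
\begin{equation}\label{eq:range}
\E_*|\mathcal R|\le1+\E_*\sum_ew_et_e\le1+\Lambda t .
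\end{equation}

Fix $S$, and let $H_S$ be the probability, given the sample, that $\mathcal R$ meets $S$. If $v\in S$, then $H_S=1$. Otherwise, the walk before it enters $S$ is the walk on the draws outside $S$, killed at each vertex at a rate equal to the total weight of the draws from that vertex to $S$. Thus $H_S$ does not depend on the counts inside $S$, and it is nondecreasing in the counts on $\partial S$. The indicator $I_S$ that $S$ is a trap depends only on the counts inside $S$ and on $\partial S$, and it is nonincreasing in the latter.

Average $H_S$ over the outside counts and $I_S$ over the inside counts. Harris's inequality says that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance~\cite{BLM13}. Applied to the boundary counts, it gives $\E_*[H_SI_S]\le\E_*H_S\cdot\E_*I_S$. By~(\ref{eq:range}) and Lemma~\ref{lem:traps},
\begin{equation}\label{eq:harris}
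\sum_S|S|\,\E_*[H_SI_S]\le\sum_u\Prob_*(u\in\mathcal R)\sum_{S\ni u}|S|\,\E_*I_S\le(1+\Lambda t)\sigma .
\end{equation}

We now pass to exactly $r$ draws. If $Y\ge0$ depends only on the counts of the edges that touch a nonempty set $U\subseteq V$, then
\begin{equation}\label{eq:depoisson}
\E Y\le5\sqrt{\Lambda s|U|}\;\E_*Y .
\end{equation}
To see this, let $\bar q\le\Lambda s|U|$ be the total mean of these counts. When they sum to $j$, the likelihood ratio of the two models is
\[
\frac{\Prob(\mathrm{Poisson}(r-\bar q)=r-j)}{\Prob(\mathrm{Poisson}(r)=r)}\le3\sqrt r\,\min\{1,(r-\bar q)^{-1/2}\},
\]
by Stirling's bounds. This is at most $3\sqrt2$ if $\bar q\le r/2$, and at most $3\sqrt{2\bar q}$ otherwise.

Let $Y_A$ be the probability, given the sample, that $\mathcal R=A$. It depends only on the edges that touch $A$, and
\[
h_v\le\sum_{|A|>1/\sigma}Y_A+\sum_S\ \sum_{|A|\le1/\sigma,\ A\cap S\ne\emptyset}Y_AI_S .
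\]
Apply~(\ref{eq:depoisson}) to each term. In the first sum, use $\sqrt{|A|}\le\sqrt\sigma\,|A|$ and~(\ref{eq:range}). In the second, use $\sqrt{|A\cup S|}\le|S|/\sqrt\sigma$ and~(\ref{eq:harris}). Each sum contributes at most $5(1+\Lambda t)\sqrt{\Lambda s\sigma}$.
\end{Proof}

The third step is deterministic. Let $P_0$ be the orthogonal projection onto $\ker\Lt$.

\begin{lemma}\label{lem:heat}
Let $\gamma=1/(18K^2\Lambda s)$. For every sample and every $b$,
\[
b^T\left(e^{-t\Lt}-P_0\right)b\le e^{-\gamma t}\norm b^2+2\sum_vh_vb_v^2+\frac6n\norm b^2\sum_vh_v .
\]
\end{lemma}

\begin{Proof}
The left-hand side is a sum over the connected components of the sample, and isolated vertices contribute zero. Fix a component $\Gamma$ with at least two vertices, and let $U$ be the set of its vertices that lie in no trap. Write $\vol(S)=2N(S)+N(\partial S)$.

Let $S\subseteq U$ with $|S|\le|\Gamma|/2$. Each component $S'$ of the sample restricted to $S$ has $N(\partial S')\ge1$ and is not a trap, so $N(S')\le KN(\partial S')$. Summing over $S'$ gives $\vol(S)\le3KN(\partial S)$. Now follow the usual proof of Cheeger's inequality. For $f\ge0$ supported on such a set, integrating over the level sets of $f^2$ gives
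\[
\sum_u\vol(u)f_u^2\le3K\sum_{e=uv}N_e|f_u^2-f_v^2|
\le3K\Big(\sum_{e=uv}N_e(f_u-f_v)^2\Big)^{1/2}\Big(2\sum_u\vol(u)f_u^2\Big)^{1/2}.
\]
Since $\vol(u)\ge1$ on $\Gamma$ and $c_e\ge1/(\Lambda s)$, it follows that $f^T\Lt f\ge\gamma\norm f^2$.

The median of a vector over $\Gamma$ is a continuous odd function of the vector, if we average the two middle values when $|\Gamma|$ is even. So every two-dimensional space of vectors supported on $U$ contains a nonzero $f$ with median zero. The previous paragraph applies to the positive and negative parts of $f$, and gives
\[
f^T\Lt f\ge f_+^T\Lt f_++f_-^T\Lt f_-\ge\gamma\norm f^2 .
\]
Hence the principal submatrix $\Lt_U$ has at most one eigenvalue below $\gamma$.

On $\Gamma$, write $e^{-t\Lt}=Q+H$, where $Q$ is $e^{-t\Lt_U}$ padded with zeros. The matrix $Q$ is the transition matrix of the walk killed on reaching a trap. Thus $H$ is symmetric and entrywise nonnegative, with row sums $h_v$. Let $b_\Gamma$ be the restriction of $b$ to $\Gamma$, let $b'$ be $b_\Gamma$ minus its mean, and let $\bar h$ be the mean of $h$ on $\Gamma$. The contribution of $\Gamma$ is $b'^T(Q+H)b'$.

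The two largest eigenvalues of $Q$ sum to at most $1+e^{-\gamma t}$. The constant vector is orthogonal to $b'$ and has Rayleigh quotient $1-\bar h$. Hence $b'^TQb'\le(e^{-\gamma t}+\bar h)\norm{b_\Gamma}^2$. Also,
\[
b'^THb'\le\sum_{v\in\Gamma}h_v(b'_v)^2\le2\sum_{v\in\Gamma}h_vb_v^2+2\bar h\norm{b_\Gamma}^2 .
\]
So $\Gamma$ contributes at most $(e^{-\gamma t}+3\bar h)\norm{b_\Gamma}^2+2\sum_{v\in\Gamma}h_vb_v^2$.

If $|\Gamma|>n/2$, then $\bar h\le\frac2n\sum_vh_v$. If $\Gamma$ contains no trap, then $\bar h=0$. In the remaining case, $|\Gamma|\le n/2$ and $N(\Gamma)>K$, so $\Gamma$ is itself a trap. Then $h_v=1$ on $\Gamma$, and we bound its contribution directly by $\norm{b_\Gamma}^2=\sum_{v\in\Gamma}h_vb_v^2$. Summing over the components proves the lemma.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:tail}]
Take $t=1/\theta$ and $K=t^{1/3}$. Since $t^{1/6}\ge(\Lambda s)^2$ and $s$ is large, we have $K\ge2/\vartheta$, and both $e^{-\gamma t}$ and $\sqrt\sigma$ are at most $\exp(-t^{1/6})$. Moreover, $P_{(0,\theta]}\preceq e\,(e^{-t\Lt}-P_0)$. Lemmas~\ref{lem:walk} and~\ref{lem:heat} give
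\[
\E\norm{P_{(0,\theta]}b}^2\le e\left(1+80(1+\Lambda t)\sqrt{\Lambda s}\right)e^{-t^{1/6}}\norm b^2
\le500\,t^2e^{-t^{1/6}}\norm b^2 .
\]
This is at most $t^{-4}\norm b^2$, because $t\ge s$ exceeds a large absolute constant.
\end{Proof}

\section{Conclusion}

For the algorithm of~\cite{DM10} with exact scores and small fixed error, the factor $n\log n$ can be replaced by $n\log(2\kappa)$, and on regular unweighted graphs by nothing of smaller order. Several questions remain. For irregular graphs, the two sides of Theorem~\ref{thm:main} differ by a term of order $n\log(d_{\max}/d_{\min})$, and for weighted graphs our only general lower bound is Theorem~\ref{thm:eps}. Which parameter gives the sample size in these cases? Also, we have not tried to optimize $C_0$. For which graphs is there a sharp threshold, and when is it at the constant $1/4$ of Theorem~\ref{thm:gap}?

On the practical side, fast methods for estimating leverage scores often provide only overestimates. Theorem~\ref{thm:onesided} shows that, below the connectivity threshold, this can matter for the exact solution of the sampled system. It would be useful to know which ways of pruning or regularizing the sample recover the bound of Theorem~\ref{thm:upper} from condition~(\ref{eq:onesided}) alone.

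\section*{Appendix}

We prove the moment bound used in Theorems~\ref{thm:eps} and~\ref{thm:upper}. It contains no dimension factor, because it concerns one fixed vector. The method of bounding each term of the moment expansion separately in operator norm goes back to Buchholz's proof of the noncommutative Khintchine inequality~\cite{Buc01}.

\begin{theorem}\label{thm:words}
Suppose that $q_e\ge s\ell_e$ for all $e$, where $s>0$, and let $D$ be as in~(\ref{eq:MD}). Let $W=A_0DA_1D\cdots DA_k$, where $k\ge1$ and the $A_i$ are deterministic with $\norm{A_i}\le1$. For every unit vector $y$,
\[
\E\norm{Wy}^2\le\sum_\pi s^{|\pi|-2k},
\]
where $\pi$ ranges over the partitions of $\{1,\dots,2k\}$ with no singleton block and $|\pi|$ is the number of blocks. The sum equals $s^{-1}$ for $k=1$ and $3s^{-2}+s^{-3}$ for $k=2$. It is at most $(6k/s)^k$ whenever $k\le s$.
\end{theorem}

\begin{Proof}
If draw $i$ is the edge $e$, put $Y_i=c_eL^{\dagger/2}B_eB_e^TL^{\dagger/2}$. Then $Y_i\succeq0$, $\norm{Y_i}=\ell_e/q_e\le1/s$, and $\E Y_i=\Pi/r$. Summing the hypothesis over $e$ shows that $s\le r$. So $D=\sum_{i=1}^rX_i$, where the matrices $X_i=\Pi/r-Y_i$ are independent and symmetric, with
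\[
\E X_i=0,\qquad\norm{X_i}\le1/s,\qquad\norm{\E X_i^2}\le1/(rs).
\]

Expand the $2k$ copies of $D$ in $\E\,y^TW^TWy$, and group the terms by the partition that records which indices are equal. A term in which some index occurs only once vanishes. Consider any other term, with $j$ distinct indices. Apply its factors to $y$ from right to left, and average over each $X_i$ immediately after its last occurrence. We track the root mean square norm of the current vector $v$.
\begin{itemize}
\item At the first occurrence of $X_i$, it is independent of $v$, so the norm is multiplied by at most $(rs)^{-1/2}$.
\item At an intermediate occurrence, the norm is multiplied by at most $1/s$.
\item At the last occurrence, let $\E_i$ denote the average over $X_i$ with the other variables fixed. For a unit vector $a$, Cauchy--Schwarz gives $|a^T\E_i[X_iv]|^2\le(a^T\E[X_i^2]a)\,\E_i\norm v^2$. So the norm is again multiplied by at most $(rs)^{-1/2}$.
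\end{itemize}
The deterministic factors do not increase the norm. The term is thus at most $(rs)^{-j}s^{-(2k-2j)}$ in absolute value. At most $r^j$ terms share a partition, which proves the first claim.

Finally, $j\le k$, and there are at most $j^{2k}/j!\le e^jj^{2k-j}$ partitions with $j$ blocks. For $k\le s$, the sum is therefore at most
\[
\sum_{j=1}^ke^j(j/s)^{2k-j}\le2e^k(k/s)^k\le(6k/s)^k .
\]
\end{Proof}

\end{document}
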